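# The optimal number of binary sparse projections for embedding set similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

SparseHash represents a sparse vector $u$ by the bits $|\mathrm{sign}(Au)|$, from which Jaccard coefficients between supports are estimated. For $N$ vectors, accuracy $\epsilon$ and support sizes within a ratio $\kappa$, its published guarantee requires order $\kappa^2\epsilon^{-2}\log N$ measurements. We determine the optimal dimension-free number of such measurements, over all random matrices and all estimators. The bound is tight up to an absolute constant in the accuracy, the confidence, the number of vectors and the range of sparsities. It is never larger than order $\epsilon^{-2}\log N\log(2\kappa)$, and it is much smaller at high accuracy. In a range of high accuracies we also find the exact leading constant, $1/(\log 2)^2$.

## 1 Introduction

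Documents, genomes and many other objects are compared through the sets of features they contain. The usual measure is the Jaccard coefficient $J(S,T)=|S\cap T|/|S\cup T|$. In large collections it has to be estimated from short summaries of the sets.

Valsesia, Fosson, Ravazzi, Bianchi and Magli [1] summarize the support of $u\in\mathbb R^n$ by $y(u)=|\mathrm{sign}(Au)|\in\{0,1\}^m$. The entries of their matrix $A$ are independent, and nonzero with probability $\gamma$. Their main theorem concerns $N$ vectors with support sizes in $[k_{\min},k_{\max}]$. It states that, with probability at least $1-N^{2-\beta}$, all Jaccard coefficients are estimated within $\epsilon$ once

$$m>32\,\frac{\log 4+\beta\log N}{\gamma^2k_{\min}^2e^{-\gamma k_{\max}}\epsilon^2}.$$

Write $\kappa=k_{\max}/k_{\min}$, let $\eta$ be the failure probability, and put $L=\log(N/\eta)$. Logarithms are natural unless a base is shown. With the best $\gamma$, the bound above has order $\kappa^2L/\epsilon^2$.

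We replace this sufficient condition by one that is also necessary, allowing any distribution of $A$ and any estimator. Theorem 1 shows that the optimal dimension-free number of measurements has the order of

$$M=\sum_{k\in\mathcal K}\Psi(k),\qquad \Psi(k)=k\log\Big(1+\frac{L}{\epsilon_k^2k}\Big)+\frac{L}{\epsilon_k}.\tag{1}$$

Here $\epsilon_k=\max\{\epsilon,1/k\}$ and $\mathcal K=\{k_{\min},2k_{\min},4k_{\min},\dots\}\cap[1,k_{\max}]$. Thus $\kappa^2$ becomes at most $\log(2\kappa)$, and for sufficiently sparse vectors the factor $\epsilon^{-2}$ disappears too. Theorem 2 shows that, in a range of high accuracies, the optimum is asymptotic to

$$\min\Big\{n,\ \frac{k_{\max}}{(\log2)^2}\log\frac{L}{\epsilon^2k_{\max}}\Big\}.$$

Section 2 reviews earlier work, Section 3 describes the embeddings, and Section 4 states the results. Section 5 concludes. Complete proofs are in the Appendix.

## 2 Related work

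One-bit MinHash [2,3] attains accuracy $\epsilon$ with $O(L/\epsilon^2)$ bits. Its bits are not of the form $|\mathrm{sign}(Au)|$, and they cannot be merged by a bitwise OR. Lower bounds for unrestricted summaries of sets were proved by Pagh, Stöckel and Woodruff [4].

Among summaries that merge by OR, the geometric densities of Flajolet and Martin [5], combined with inclusion–exclusion, lead to $O(\epsilon^{-2}L\log 2\kappa)$ bits. We do not claim that upper bound as new. BinSketch [6] uses order $k^{3/2}\sqrt{\log(1/\delta)}$ bits to estimate an intersection of $k$-sets within $O(\sqrt{k\log(1/\delta)})$, with failure probability $\delta$. Our constructions use Bloom filters [7], universe reduction by hashing [8] and linear counting [9].

The bits $y(u)$ are also outcomes of non-adaptive group tests. Bshouty, Cheung, Harcos, Hatami and Ostuni [10] proved that estimating a set size within a constant factor needs $\Omega(\log\kappa)$ tests. We use their principle that one test is informative at few scales, in an entropy form that keeps the dependence on $\epsilon$ and $L$. At a single scale we use strong data processing, as Hadar, Liu, Polyanskiy and Shayevitz [11] did for correlation estimation. Sharp inequalities for the channel we need are due to Gu and Polyanskiy [12]. We prove an elementary version.

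Recovering a $k$-set exactly takes asymptotically $\min\{n,\max\{k\log_2(n/k),\,k\log k/(\log2)^2\}\}$ tests [13,14]. From this literature we borrow the definite-defectives decoder [15] and Aldridge's estimate for disguised items [16]. Theorem 2 is a threshold for similarity estimation, and it can lie far below the recovery threshold.

## 3 The embeddings

For $S\subseteq[n]$, let $y(S)$ mark the rows of $A$ whose support meets $S$. Then $y(S\cup T)=y(S)\vee y(T)$. We specify only the supports of the rows and fill them with independent Gaussian entries, so that $y(u)=y(\mathrm{supp}\,u)$ almost surely. All random choices below are independent.

A *Bernoulli row at scale $K$* contains each index with probability $1-e^{-1/K}$.

A *hashed filter* with parameters $(B,w,b)$ has $w$ tables of $b$ cells, and each cell is a row. Every index chooses a uniform bucket in $[B]$, and every bucket chooses a uniform cell in each table. An index belongs to the cells of its bucket. A bucket is a *candidate* if all its cells read $1$.

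### 3.1 Counting blocks

A counting block with parameters $(K,t,\Lambda)$ estimates a size $s\le K$ within $t$. Here $K$ is an integer, $0<t\le K$ and $\Lambda\ge1$. To *invert* a monotone function $F$ at $x$ means to return the $s\in[0,K]$ that minimizes $|F(s)-x|$.

If $K\Lambda\le t^2$, take $\lceil4K^2\Lambda/t^2\rceil$ Bernoulli rows at scale $K$. Invert $F(s)=e^{-s/K}$ at the observed fraction of zeros.

If $K\Lambda>t^2$, put

$$\tau=t/6,\qquad d=2+\big\lceil (K/\tau)(e^{2\Lambda/\tau}-1)\big\rceil,$$

and take a hashed filter with $B=dK$, $w=\lceil2\log_2d\rceil$ and $b=2K$. Let $R$ be the number of non-candidate buckets. Let $\phi$ be the product, over the tables, of the fractions of cells reading $1$. Invert $F(s)=B(1-1/B)^s$ at $R/(1-\phi)$.

### 3.2 The multiscale embedding

Put $\Lambda=3L$. For each $k\in\mathcal K$, include:

- $\lceil30\Lambda\rceil$ Bernoulli rows at scale $k$, called pilot rows;
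- a counting block with $K=4k$ and $t=\max\{\epsilon k/160,1/3\}$.

To estimate $|U|$ from $y(U)$, find the largest $k$ for which at least half of the pilot rows read $1$. Round the output of that counting block to the nearest integer. Apply this to $S$, $T$ and $S\cup T$, and substitute in

$$J(S,T)=\frac{|S|+|T|}{|S\cup T|}-1.\tag{2}$$

The result is clipped to $[0,1]$, and set to $0$ if any step is undefined.

### 3.3 The grouped embedding

This variant attains the leading constant. Put $k=k_{\max}$ and $D=L/(\epsilon^2k)$, and fix $\xi\in(0,1/10)$. Let $\ell=\lceil8\xi^{-2}\log D\rceil$, and let $G$ be the least even integer with $G\ge(1+\xi)k/\ell$. Send each index to one of $G$ groups uniformly at random. Give each group its own hashed filter with

$$B=\lceil D^{1+2\xi}\rceil,\qquad w=\lceil(1+3\xi)\log_2D\rceil,\qquad b=\lceil\ell/\log2\rceil.\tag{3}$$

In each group, decode the set of candidates having a cell that no other candidate uses. For two sets $S,T$, this gives bucket sets $\widehat S_j,\widehat T_j$ in group $j$. Form

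$$V=\sum_{j=1}^G\big(|\widehat S_j\setminus\widehat T_j|,\ |\widehat T_j\setminus\widehat S_j|,\ |\widehat S_j\cap\widehat T_j|\big).\tag{4}$$

The bias of $V$ may be much larger than the tolerated error. Appendix A.3 gives the correction that removes it. Pairs with a small union are handled by a small copy of the multiscale embedding.

## 4 Analytical results

Throughout, $0<\epsilon\le1/16$, $0<\eta\le1/4$, and $N\ge2$ and $1\le k_{\min}\le k_{\max}\le n$ are integers.

**Definition 1.** A *scheme* is a random pair $(A,\widehat J)$, where $A\in\mathbb R^{m\times n}$ and $\widehat J:\{0,1\}^m\times\{0,1\}^m\to[0,1]$. It is *accurate* if, for all $x_1,\dots,x_N\in\mathbb R^n$ with support sizes in $[k_{\min},k_{\max}]$,

$$\mathbb P\Big[\exists\, i\ne j:\ \big|\widehat J(y(x_i),y(x_j))-J(\mathrm{supp}\,x_i,\mathrm{supp}\,x_j)\big|>\epsilon\Big]\le\eta.$$

Let $m^*$ be the least $m$ for which an accurate scheme exists.

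This is the guarantee of [1] when $\eta=N^{2-\beta}$. The entries of $A$ may be dependent, and the estimator may depend on $A$.

### 4.1 The optimal order

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold, with $M$ as in (1).*

*(a) For every $n$, the multiscale embedding is accurate and has at most $CM$ rows.*

*(b) If $n\ge Ck_{\max}^2N/\eta$, every accurate scheme has at least $cM$ rows.*

*Sketch of the proof.* For (a), bucket collisions and false candidates both have variance at most $K/d$, and the estimator corrects for their means. For (b), accuracy forces the measurements of a random $k$-set to have entropy $\Omega(\Psi(k))$ for every $k\in\mathcal K$. A single row has only $O(1)$ entropy summed over all these scales. The full proof is in Appendix A.2.

Since $\Psi(k)\le2L/\epsilon^2$, we always have $M=O(\epsilon^{-2}L\log2\kappa)$. Summing (1) gives three basic regimes.

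| Support sizes | Order of $M$ |
|---|---|
| $k_{\min}\ge L/\epsilon^2$ | $\epsilon^{-2}L\log2\kappa$ |
| $1/\epsilon\le k_{\min}\le k_{\max}\le L/\epsilon^2$ | $k_{\max}\log\big(1+\frac{L}{\epsilon^2k_{\max}}\big)+\epsilon^{-1}L\log2\kappa$ |
| $k_{\max}\le1/\epsilon$ | $k_{\max}\log(k_{\max}N/\eta)$ |

In the first regime, no matrix or estimator avoids a factor $\log2\kappa$ over one-bit MinHash. In the other two, $M$ can be smaller than $L/\epsilon^2$ by an unbounded factor. In the third, the multiscale embedding returns all Jaccard coefficients exactly, with probability at least $1-\eta$.

### 4.2 The leading constant

**Theorem 2.** *Consider a sequence of parameters with $n\ge2k_{\max}$, $N/\eta\ge1/\epsilon$, and*

$$D:=\frac{L}{\epsilon^2k_{\max}}\to\infty,\qquad \frac{L\log2\kappa}{\epsilon k_{\max}}\to0.$$

*Then*

$$m^*=(1+o(1))\min\Big\{n,\ \frac{k_{\max}\log D}{(\log2)^2}\Big\}.$$

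*Sketch of the proof.* In the grouped embedding, each group is decoded wrongly with probability $o(1/D)$. The total error concentrates around a slowly varying function of the true counts, which can be removed. With fewer rows, too many elements can be exchanged without changing any measurement, and this alone makes the intersection too uncertain. The full proof is in Appendix A.3.

For example, take $k_{\min}=1$, $k_{\max}=k$, $n\ge k^2$, $N/\eta=k^{a}$ and $\epsilon=k^{-\alpha}$, with fixed $a\geq1$ and $1/2<\alpha<1$. Then

$$m^*\sim(2\alpha-1)\frac{k\log k}{(\log2)^2}.$$

The bound of [1] has order $k^{2+2\alpha}\log k$ here, and that of one-bit MinHash has order $k^{2\alpha}\log k$.

## 5 Conclusion

Formula (1) gives, up to an absolute constant, the best dimension-free Jaccard guarantee for measurements $|\mathrm{sign}(Au)|$. Theorem 2 makes it asymptotically exact in a range of high accuracies. We have not determined the leading constant outside that range, or the optimum for every small $n$. We have also not optimized decoding time.

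## A Appendix

### A.1 Notation

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. Unsubscripted constants $c,C$ are absolute and may change from line to line.

Put $g(x)=(1+x)\log(1+x)-x$. Then

$$\tfrac x2\log(1+x)\le g(x)\le x\log(1+x)\quad(x\ge0),\qquad \tfrac{x^2}2\le g(x)\le x^2\quad(-1\le x\le0).\tag{5}$$

Suppose a martingale starts at $0$, has increments of absolute value at most $1$, and has total conditional variance at most $v$. By Freedman's inequality [17], its final value $X$ satisfies

$$\mathbb P(X\ge\tau)\le e^{-vg(\tau/v)}\le\exp\big(-\tfrac\tau2\log(1+\tau/v)\big).\tag{6}$$

The same holds for $-X$. This includes centered binomial variables.

For two $k$-sets, $|S\cap T|=2kJ/(1+J)$. An estimate of $J$ within $\epsilon$ therefore gives an estimate of $|S\cap T|$ within $2\epsilon k$.

### A.2 Proof of Theorem 1

**Lemma 1.** *A counting block has $O\big(K\log(1+K\Lambda/t^2)+K\Lambda/t\big)$ rows. For a fixed set of size $s\le K$, its error exceeds $t$ with probability at most $4e^{-\Lambda}$.*

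*Proof.* Suppose $K\Lambda\le t^2$. By Hoeffding's inequality, the fraction of zeros is within $t/(eK)$ of $e^{-s/K}$, except with probability $2e^{-\Lambda}$. Since $|F'|\ge1/(eK)$ on $[0,K]$, the error is then at most $t$. The row count follows from $x\le2\log(1+x)$ on $[0,1]$.

Suppose $K\Lambda>t^2$, and put $v=K/d$. By the choice of $d$, the right side of (6) is at most $e^{-\Lambda}$.

Let $Q_i$ be the number of empty buckets after $i$ elements are inserted. Then $Q_i(1-1/B)^{s-i}$ is a martingale from $F(s)$ to $Q_s$. Each increment is a centered collision indicator times a factor at most $1$. A collision has conditional probability at most $K/B$, so the total conditional variance is at most $K^2/B=v$. Hence $|Q_s-F(s)|\le\tau$, except with probability $2e^{-\Lambda}$.

Condition on the occupied buckets and their cells. Each table is at most half full, so $\phi\le2^{-w}\le d^{-2}$. Moreover $R\sim\mathrm{Bin}(Q_s,1-\phi)$, with variance at most $B\phi\le v$. Hence $|R/(1-\phi)-Q_s|\le2\tau$, except with probability $2e^{-\Lambda}$.

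On $[0,K]$ we have $|F'|\ge(1-1/B)^K\ge1/2$, so the error is at most $6\tau=t$. Finally, $e^x-1\le xe^x$ gives

$$\log d\le\log(3+72K\Lambda/t^2)+12\Lambda/t.$$

As $K\Lambda/t^2>1$, this bounds the number $2Kw$ of rows as claimed. ∎

**Lemma 2.** *Fix an accurate scheme and a distribution $\pi$ on pairs of sets with sizes in $[k_{\min},k_{\max}]$. With probability at least $1/2$, the realization $(A,\widehat J)$ satisfies*

$$\mathbb P_{(S,T)\sim\pi}\big[|\widehat J(y(S),y(T))-J(S,T)|>\epsilon\big]\le12e^{-L}.$$

*Proof.* Draw $\lfloor N/2\rfloor\ge N/3$ independent pairs from $\pi$, and put independent Gaussian values on their elements. For any $A$, the resulting vectors satisfy $y(u)=y(\mathrm{supp}\,u)$ almost surely. A realization whose error probability exceeds $12\eta/N$ fails on some pair with probability at least $1-e^{-4\eta}\ge2\eta$. Such realizations therefore have probability at most $1/2$. ∎

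For $0<\alpha\le1$, put $r_\alpha(x)=\log(1+\alpha x)/\log(1+x)$. The function $z\mapsto\log(1-\alpha+\alpha e^z)$ is convex and vanishes at $0$. Hence $r_\alpha$ is nondecreasing on $(0,\infty)$, and $r_\alpha\ge\alpha$.

**Lemma 3.** *Let $X$ be uniform on $[q]^k$. Obtain $Z$ by independently keeping each coordinate with probability $\alpha$ and otherwise resampling it uniformly. Every function $Y$ of $X$ satisfies*

$$I(Y;Z)\le2\alpha\,r_\alpha(q)\,H(Y).$$

*Proof.* Put $\lambda=2\alpha r_\alpha(q)\ge2\alpha^2$. By (5), $g(\alpha x)\le\lambda g(x)$ for $-1\le x\le q$.

Let $\mu_0$ be uniform on $[q]$. Any law $\mu$ on $[q]$ has $\mathrm{KL}(\mu\|\mu_0)=q^{-1}\sum_ig(q\mu(i)-1)$. Therefore

$$\mathrm{KL}\big(\alpha\mu+(1-\alpha)\mu_0\,\|\,\mu_0\big)\le\lambda\,\mathrm{KL}(\mu\|\mu_0).$$

Apply this to the law of $X_j$ given $(Y,X_{<j})$. By independence of the coordinates and data processing,

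$$I(Y;Z)=\sum_jI(Y,Z_{<j};Z_j)\le\sum_jI(Y,X_{<j};Z_j)\le\lambda\sum_jI(Y,X_{<j};X_j)=\lambda H(Y).\qquad∎$$

**Lemma 4.** *There is an absolute constant $L_0$ with the following property. Suppose $L\ge L_0$, $k\in\mathcal K$ and $n\ge k^2e^L$, and let $U_k$ be a uniform $k$-subset of $[n]$. Every accurate scheme satisfies $H(y(U_k)\mid A)\ge c\Psi(k)$.*

*Proof.* Put

$$\alpha=\min\{1,16\epsilon_k\},\qquad q_*=\frac{e^{L/(\alpha k)}-1}{\alpha},\qquad q=\max\{2,\lceil q_*\rceil\}.$$

Then $\alpha\ge16\epsilon$ and $\alpha k\ge1$, so $q\le ke^L$. Fix an injection $\iota:[k]\times[q]\to[n]$. For $x\in[q]^k$, let $S_x=\{\iota(j,x_j):j\in[k]\}$.

Let $\pi_1$ be the law of $(X,Z)$ in Lemma 3, and let $\pi_0$ be the product of its marginals. Apply Lemma 2 to $(S_X,S_Z)$ under their equal mixture. With probability at least $1/2$, the realization errs with probability at most $24e^{-L}$ under each law. Fix such a realization and put $Y=y(S_X)$.

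Let $W=|S_X\cap S_Z|$. Consider the test that accepts when the estimate of $W$ is at least $k/q+\alpha k/4$. It is a function of $(Y,Z)$. When the scheme does not err, the estimate is within $2\epsilon k\le\alpha k/8$ of $W$.

Under $\pi_1$, the variable $W$ is binomial with mean at least $k/q+\alpha k/2$. If $\alpha=1$, it equals its mean. Otherwise $\alpha k\ge16$, and $W\ge\mathbb EW-1$ with probability at least $1/2$, since a binomial median is at least the integer part of the mean. So the test accepts with probability at least $1/2-24e^{-L}\ge1/3$.

Under $\pi_0$, we have $W\sim\mathrm{Bin}(k,1/q)$. By (6), the test accepts with probability at most

$$24e^{-L}+\exp\Big(-\frac{\alpha k}{16}\log\big(1+\tfrac{\alpha q}8\big)\Big)\le25e^{-L/128}.$$

Data processing now gives, for $L_0$ large enough,

$$I(Y;Z)\ge\tfrac13\big(L/128-\log25\big)-\log2\ge cL.$$

We also have $r_\alpha(q)\le2r_\alpha(q_*)$. If $q_*\ge1$, this follows from $q_*\le q\le2q_*$. If $q_*<1$, it follows from $r_\alpha(2)\le2\alpha$. Thus Lemma 3 yields

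$$H(Y)\ge\frac{cL}{4\alpha r_\alpha(q_*)}=\frac c4\,k\log(1+q_*).$$

Now $q_*\ge L/(\alpha^2k)$, $\log(1+q_*)\ge L/(\alpha k)$ and $\alpha\le16\epsilon_k$. Hence $H(Y)=\Omega(\Psi(k))$.

Average over the scheme, and then over a uniform injection $\iota$. The set $S_X$ becomes a uniform $k$-set, and removing the conditioning on $\iota$ cannot decrease the entropy. ∎

**Lemma 5.** *Every fixed matrix with $m$ rows satisfies $\sum_{k\in\mathcal K}H(y(U_k))\le Cm$.*

*Proof.* Consider a row whose support has size $\rho n$. It meets $U_k$ with probability at most $\rho k$, and misses it with probability at most $e^{-\rho k}$. A Bernoulli$(p)$ variable has entropy at most $2\sqrt{\min\{p,1-p\}}$. The entropies of this row therefore sum to at most

$$2\sum_{k\in\mathcal K}\min\{\sqrt{\rho k},\,e^{-\rho k/2}\}\le C,$$

because the scales double. Subadditivity of entropy finishes the proof. ∎

#### Conclusion of the proof of Theorem 1

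(a) At scale $k$ we have $t\ge\epsilon_kk/160$. By Lemma 1, the counting block and the pilot rows together number $O(\Psi(k))$.

Fix $U$ with $s=|U|\in[k_{\min},2k_{\max}]$, and put $h=\lceil30\Lambda\rceil$. Let $k_0$ be the largest scale not exceeding $s$, so that $s<4k_0$. A pilot row at scale $k_0$ reads $1$ with probability at least $1-1/e$. By Hoeffding's inequality, at least half of them do, except with probability $e^{-\Lambda}$.

At a scale $k>16s$, at least half of the pilot rows read $1$ with probability at most $(4s/k)^{h/2}$. These bounds sum to at most $2\cdot2^{-h}\le2e^{-\Lambda}$. So, except with probability $3e^{-\Lambda}$, the selected scale satisfies $k/16\le s\le4k$.

The selection is independent of the counting blocks, so Lemma 1 applies to the selected block. When that block succeeds, the rounded estimate is exact if $t=1/3$. Otherwise its error is at most $2t=\epsilon k/80\le\epsilon s/5$.

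There are at most $N^2$ supports and pairwise unions. All their sizes are estimated with relative error at most $\epsilon/5$, except with probability $7N^2e^{-3L}\le\eta$. The ratio in (2) is at most $2$, so its error is at most

$$\frac{4\epsilon/5}{1-\epsilon/5}\le\epsilon.$$

(b) If $L\ge L_0$, sum Lemma 4 over $\mathcal K$ and apply Lemma 5.

If $L<L_0$, take the median of a constant number of independent copies of the scheme. Each copy fails on a fixed pair with probability at most $1/4$. The median is therefore accurate for two vectors with failure probability $2e^{-L_0}$. Apply the first case to it, and use that $M$ increases with $L$. ∎

### A.3 Proof of Theorem 2

Write $k=k_{\max}$. The hypotheses give $L=o(\epsilon k)$ and, eventually,

$$D\le1/\epsilon\le e^L.\tag{7}$$

In particular $L\to\infty$, $\epsilon k\to\infty$ and $\log D=o(k)$. We fix $\xi\in(0,1/10)$ and take all limits with $\xi$ fixed.

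**Lemma 6.** *In a filter with parameters (3), the decoder of Section 3.3 outputs only occupied buckets. For a fixed set $O$ of at most $\ell$ occupied buckets, it outputs exactly $O$, except with probability $D^{-1-3\xi+o(1)}$, uniformly in $O$.*

*Proof.* Every cell of an unoccupied candidate is also used by an occupied bucket, which is itself a candidate. This proves the first claim.

In one table, let $\rho$ be the fraction of cells reading $1$. Its mean is at most $1-(1-1/b)^\ell=1/2+o(1)$, and its variance is at most $\ell/b^2=o(1)$. So $\rho\le1/2+o(1)$ with probability $1-o(1)$. A given $x\in O$ shares its cell with another member of $O$ with probability at most $1/2+o(1)$.

Fix a set $F$ of $f\le f_0:=\lceil2/\xi\rceil$ unoccupied buckets. In one table, all their cells read $1$ with probability $\mathbb E\rho^f\le2^{-f}+o(1)$. The probability that, in addition, $x$ shares its cell with another member of $O\cup F$ is at most

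$$\mathbb E\big[\rho^f\,\mathbf 1\{x\text{ shares its cell within }O\}\big]+f/b\le2^{-f-1}+o(1).$$

The tables are independent, and $w=O_\xi(\log D)$. So there are at least $f_0$ unoccupied candidates with probability at most

$$(B2^{-w})^{f_0}D^{o(1)}\le D^{-2+o(1)}.$$

If there are fewer and decoding fails, the second event above occurs in every table for some $x$ and some $F$ with $|F|<f_0$. This has probability at most

$$\ell\sum_{f<f_0}B^f2^{-(f+1)w}D^{o(1)}\le D^{-1-3\xi+o(1)}.\qquad∎$$

For sets of size at most $k$, put $\nu=(|S\setminus T|,|T\setminus S|,|S\cap T|)$. It lies in the compact convex set

$$\Omega=\{\nu\in[0,\infty)^3:\ \nu_1+\nu_3\le k,\ \nu_2+\nu_3\le k\}.$$

**Lemma 7.** *Let $t=\xi\epsilon k/32$. There is a function $\widehat\nu$ of the statistic (4), with values in $\Omega$, such that eventually, for all sets of size at most $k$,*

$$\mathbb P\big(\|\widehat\nu-\nu\|_\infty>8t\big)\le e^{-3L}.$$

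*Proof.* Let $E_j$ be the $j$th summand of (4) minus the three true counts in group $j$. Then $V=\nu+\sum_jE_j$. Given the counts in all groups, the $E_j$ are independent, and the law of $E_j$ depends only on the counts in group $j$. If that group holds $n_j$ elements of $S\cup T$, Lemma 6 gives $\|E_j\|_\infty\le n_j$.

*Step 1: one group in a Poisson model.* For $\nu\in\Omega$, let the counts in each group be independent Poisson variables with means $\nu_i/G$. All estimates below are uniform on $\Omega$.

The number of elements of $S$ in a group has mean at most $\ell/(1+\xi)$. It reaches $\ell$ with probability at most $e^{-\xi^2\ell/4}\le D^{-2}$, and likewise for $T$. If both numbers are at most $\ell$, two elements of $S\cup T$ share a bucket with probability at most $4\ell^2/B$. Together with Lemma 6, this gives

$$\mathbb P(E_j\ne0)\le D^{-1-2\xi+o(1)}.\tag{8}$$

The same argument applies if one extra element, of any of the three types, is added to the group.

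Put $\theta_0=\xi^3/160$, so that $e^{20\theta_0\ell}=O(D^\xi)$. The variable $n_j$ is Poisson with mean at most $2\ell$. For $n_j>20\ell$ we eventually have $n_j^2e^{\theta_0n_j}\le e^{n_j-10\ell}$. Splitting at $20\ell$ gives

$$\sigma^2:=\mathbb E\big[\mathbf 1\{E_j\ne0\}\,n_j^2e^{\theta_0n_j}\big]\le D^{-1-\xi+o(1)}+e^{2\ell(e-1)-10\ell}=o(1/D).\tag{9}$$

*Step 2: the bias varies slowly.* Define $\Gamma(\nu)=G\,\mathbb E_\nu E_1$ in the Poisson model. Differentiating the Poisson weights shows that $\partial\Gamma/\partial\nu_i$ is the mean of $E_1$ with one extra element of type $i$, minus its mean without that element. Both are $o(1)$, by (8) and the Cauchy–Schwarz inequality. Since $\Omega$ is convex, $\Phi(\nu)=\nu+\Gamma(\nu)$ eventually satisfies

$$\|\Phi(\nu)-\Phi(\nu')\|_\infty\ge\tfrac12\|\nu-\nu'\|_\infty\qquad(\nu,\nu'\in\Omega).\tag{10}$$

*Step 3: concentration in the Poisson model.* Let $X$ be a coordinate of $E_j$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives

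$$\log\mathbb Ee^{\theta(X-\mathbb EX)}\le\theta^2\sigma^2/2\qquad(|\theta|\le\theta_0).$$

Take $\theta=\pm4L/t$, which tends to $0$. By (9), $G\theta^2\sigma^2=O_\xi(LD\sigma^2)=o(L)$. For any fixed set $\mathcal H$ of $G/2$ groups, Chernoff's bound yields

$$\mathbb P\Big(\Big\|\sum_{j\in\mathcal H}E_j-\tfrac12\Gamma(\nu)\Big\|_\infty>t\Big)\le6e^{-4L+o(L)}.\tag{11}$$

*Step 4: fixed sets.* For fixed $S,T$, the number of elements of type $i$ falling in $\mathcal H$ is $\mathrm{Bin}(\nu_i,1/2)$. In the Poisson model it is $\mathrm{Poi}(\nu_i/2)$. In both models the three numbers are independent, and given them, the groups in $\mathcal H$ have the same law. By Stirling's formula, for $0\le z\le\nu_i$,

$$\frac{\mathbb P(\mathrm{Bin}(\nu_i,1/2)=z)}{\mathbb P(\mathrm{Poi}(\nu_i/2)=z)}=\frac{\mathbb P(\mathrm{Poi}(\nu_i/2)=\nu_i-z)}{\mathbb P(\mathrm{Poi}(\nu_i)=\nu_i)}\le C.$$

So (11) holds for fixed sets, up to an absolute factor. Applying it to both halves of the groups gives $\|V-\Phi(\nu)\|_\infty\le2t$, except with probability $e^{-3L}$.

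Let $\widehat\nu$ minimize $\|V-\Phi(\cdot)\|_\infty$ on $\Omega$. On the event above, $\|\Phi(\widehat\nu)-\Phi(\nu)\|_\infty\le4t$, and (10) finishes the proof. ∎

For the converse, say that $S_0$ *covers* an index $x$ if $y(S_0\cup\{x\})=y(S_0)$. The next lemma adapts the argument of [16]; see also [13,14].

**Lemma 8.** *Let $a=\lceil\xi k\rceil$, and fix a matrix with*

$$m\le(1-4\xi)\min\{n,\ k\log D/(\log2)^2\}.\tag{12}$$

*Let $x$ be uniform in $[n]$, and let $S_0$ be a uniform $(k-a)$-subset of $[n]\setminus\{x\}$. Eventually, uniformly over such matrices, the probability $\phi$ that $S_0$ covers $x$ is at least $D^{-1+\xi}$.*

*Proof.* Let $S'$ contain each index other than $x$ independently with probability $p=(1-2\xi)k/n$. Let $\phi_x$ be the probability that $S'$ covers $x$. Covering is monotone, and $\mathbb P(|S'|>k-a)\le e^{-c_\xi k}$. Hence

$$\phi\ge\frac1n\sum_x\phi_x-e^{-c_\xi k}.$$

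Discard the $m_1$ indices that form the entire support of some row. The remaining set $\mathcal G$ has $n-m_1\ge4\xi n$ elements, and at most $m-m_1$ rows meet it. Each of these rows has support size $s_i\ge2$. For $x\in\mathcal G$, Harris's inequality for increasing events gives

$$\phi_x\ge\prod_{i:\,A_{ix}\ne0}\big(1-e^{-p(s_i-1)}\big).$$

The maximum of $-z\log(1-e^{-z})$ over $z>0$ is $(\log2)^2$, and $1-e^{-p}\ge p/2$. Thus, for $s\ge2$,

$$-s\log\big(1-e^{-p(s-1)}\big)\le(\log2)^2/p+\log(2/p).$$

Since $(m-m_1)/(n-m_1)\le m/n$, we obtain

$$\frac1{|\mathcal G|}\sum_{x\in\mathcal G}\log\frac1{\phi_x}\le\frac{m(\log2)^2}{(1-2\xi)k}+\frac mn\log\frac{3n}k\le(1-2\xi)\log D+O(\log\log D).$$

For the last term we used $\frac mn\log\frac nm\le1$, $m\le n$ and $m/k=O(\log D)$. Jensen's inequality now gives $\phi\ge D^{-1+2\xi-o(1)}-e^{-c_\xi k}$. The claim follows because $\log D=o(k)$. ∎

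#### Conclusion of the proof of Theorem 2

*Upper bound.* The identity matrix gives $m^*\le n$. The grouped embedding has

$$Gwb=(1+\xi)(1+3\xi)(1+o(1))\,\frac{k\log D}{(\log2)^2}$$

rows. If the range $[k_{\min},\lfloor2\xi k\rfloor]$ is nonempty, add a multiscale embedding for it with failure probability $\eta/2$. We have $\Psi(k')\le k'\log(1+Dk/k')+L/\epsilon$. By Theorem 1(a), the additional rows eventually number

$$O\big(\xi k\log(D/\xi)+\epsilon^{-1}L\log2\kappa\big)=O(\xi k\log D),$$

with an absolute implied constant.

The estimate of Lemma 7 succeeds for all pairs, except with probability $N^2e^{-3L}\le\eta/2$. Assume it does, and put $\widehat s=\widehat\nu_1+\widehat\nu_2+\widehat\nu_3$, so that $\widehat s$ is within $24t$ of $|S\cup T|$.

- If $\widehat s\ge\xi k$, output $\widehat\nu_3/\widehat s$. Its error is at most $(8t+24t)/(\xi k)=\epsilon$.
- Otherwise $|S\cup T|\le2\xi k$. Both sets then lie in the range of the multiscale embedding, and we use its output.

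This scheme is accurate and has $(1+O(\xi))k\log D/(\log2)^2$ rows.

*Lower bound.* Fix any realization $(A,\widehat J)$ satisfying (12). Choose uniformly random disjoint sets $S_0$ and $P$ of sizes $k-a$ and $2a$. Let $S_1,T_1$ be independent uniform $a$-subsets of $P$, and put

$$S=S_0\cup S_1,\qquad T=S_0\cup T_1.$$

Both sets have size $k$, and their joint law does not depend on the realization.

The number of elements of $P$ covered by $S_0$ has mean $2a\phi$ and is at most $2a$. It is therefore at least $a\phi$ with probability at least $\phi/2$. On that event, choose $d=\lfloor a\phi/2\rfloor$ disjoint pairs of covered elements, by a rule depending only on $S_0$ and $P$.

Call a pair *split* if $S_1$ and $T_1$ each contain exactly one of its members. Each pair is split with probability at least $1/4$. So the number $d'$ of split pairs is at least $d/8$ with probability at least $1/7$. In that case, Lemma 8 and (7) give

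$$d'\ge c_\xi kD^{-1+\xi}\ge c_\xi\,\epsilon kD^\xi.$$

Condition on $S_0$, $P$, $T_1$, and on $S_1$ up to exchanging the two members of each split pair. These exchanges preserve the uniform law of $S_1$. They do not change $y(S)$ or $y(T)$, since the exchanged elements are covered by $S_0$. The estimate is therefore fixed, while $|S\cap T|$ is a constant plus a $\mathrm{Bin}(d',1/2)$ variable.

By symmetry, the conditional error probability is at least $\mathbb P(\mathrm{Bin}(d',1/2)>d'/2+2\epsilon k)$. We use the standard binomial lower bound

$$\mathbb P\big(\mathrm{Bin}(d',1/2)>d'/2+z\big)\ge c\,e^{-Cz^2/d'}\qquad(1\le z\le d'/20).$$

It eventually applies to $z=2\epsilon k$, and

$$z^2/d'=O_\xi(\epsilon^2kD^{1-\xi})=O_\xi(LD^{-\xi})=o(L).$$

By (7), the realization errs on the random pair with probability at least

$$\frac\phi{14}\,e^{-o(L)}\ge e^{-(1-\xi)L-o(L)}>12e^{-L}.$$

This holds for every realization satisfying (12). By Lemma 2, no accurate scheme satisfies (12). Letting $\xi\downarrow0$ in the two bounds proves the theorem. ∎
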